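# Price Equalization in Large Hybrid Transmission Grids: The Benefit of Partial Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotz and Utschick observed in simulations that converting AC lines to HVDC, until only a spanning tree of AC lines is left, nearly levels the locational marginal prices (LMPs). This work asks how much flatter the prices of a large grid become and how many conversions this takes. We answer for the square lattice under DC power flow, with independent Gaussian loads and a large line rating of $u$ standard deviations. The price variance is $e^{-2\sqrt\pi u}$, up to a power of $u$, in the conventional grid and $e^{-\Theta(u^{4/3})}$ under the hybrid architecture. If a share $e^{-t}$ of the lines is converted in the best possible way, with $u^{2/3}\ll t\le\sqrt\pi u$, the variance is $\exp(-(1+o(1))(4\pi u^2/t-2t))$. Conversion thus begins to act at the share $e^{-\sqrt\pi u}$, and a vanishing share already attains the order of the exponent of the complete upgrade.

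## I. Introduction

Nodal prices differ between buses when the grid cannot move enough power to even out the marginal costs. In a meshed AC grid, the flows are restricted by the line ratings and by Kirchhoff's voltage law. The *hybrid architecture* of Hotz and Utschick [1], [2] removes the second restriction by converting all lines outside a spanning tree to HVDC. For the Polish grid, with the ratings kept fixed, the range of the LMPs of the DC optimal power flow (OPF) then shrinks from 61–666 to 127–159 dollars per MWh [1, Case Study 1].

This raises two questions. Is the architecture worth a fixed percentage of additional rating, or does it change the law by which price differences decay with the rating? And what is gained if only some of the conversions are carried out?

The closest earlier analysis is by Kanoria, Montanari, Tse, and Zhang [3], who study a conventional lattice grid with independent net loads. They show that a linear dispatch rule makes the balancing cost exponentially small in the rating. Their corresponding lower bound is conditional on a conjecture and neglects logarithmic factors in the exponent. Controllable lines are not considered. Leibfried et al. [4] found in experiments that few flow controllers suffice, and Nesti et al. [5] analyze rare price spikes in a fixed grid. To our knowledge, the dependence of price equalization on the share of HVDC lines has not been determined for any large meshed grid.

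### A. Contributions and Outline

Section II presents the system model. Section III defines the *price spread* $S(u,\varepsilon)$, the variance of the LMPs at rating $u$ after the best conversion of a share $\varepsilon$ of the lines. With $t=\log(1/\varepsilon)$, the results are as follows.

| Upgrade | $-\log S(u,\varepsilon)$ |
|---|---|
| $t\ge\sqrt\pi u$, including the conventional grid | $2\sqrt\pi u+O(\log u)$ |
| $u^{2/3}\ll t\le\sqrt\pi u$ | $(1+o(1))(4\pi u^2/t-2t)$ |
| $t=O(u^{2/3})$, including the hybrid architecture | $\Theta(u^{4/3})$ |

Section IV treats the hybrid architecture. Its exponent $4/3$ is a short consequence of the Leighton–Shor theorem [6] in the form given by Ding and Wirth [7]. The main contribution lies in the next two sections. Section V proves a bound for *every* placement of HVDC lines. It yields the sharp exponent of the conventional grid and, for centered Gaussian loads, an unconditional lower bound for the cost in [3]. Section VI presents an upgrade strategy that attains the bound. Section VII concludes the paper.

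### B. Notation

For $h:\mathbb Z^2\to\mathbb R$, let $\partial_ih(n)=h(n)-h(n-\mathbf e_i)$, with adjoint $\partial_i^*h(n)=h(n)-h(n+\mathbf e_i)$, and let $\Delta=\partial_1\partial_1^*+\partial_2\partial_2^*$. The Euclidean norm is $\|h\|$, its restriction to a set $A$ is $\|h\|_A$, and $h(A)=\sum_{n\in A}h(n)$. The set of lines of $\mathbb Z^2$ that leave $A$ is $\partial A$. For finite $A$, it satisfies $|\partial A|\ge4\sqrt{|A|}$.

A flow $f=(f_1,f_2)$ carries $f_i(n)$ from $n$ to $n+\mathbf e_i$, and
$$\nabla\theta=(\partial_1^*\theta,\partial_2^*\theta),\qquad \operatorname{div}f=\partial_1f_1+\partial_2f_2,\qquad \operatorname{curl}f=\partial_2^*f_1-\partial_1^*f_2 .$$
Thus, $\operatorname{curl}f(n)$ is the sum of $f$ around the *mesh* (unit square) with lower left corner $n$.

The letters $c$ and $C$ denote positive absolute constants, which are fixed if numbered. The rating $u$ is sufficiently large throughout. A standard Gaussian variable exceeds $s$ in modulus with probability at most $e^{-s^2/2}$. A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$ and exceeds its mean by $s$ with probability at most $e^{-s^2/(2K^2)}$.

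## II. System Model

The buses are $\mathcal V=\{1,\dots,L\}^2$, where $L$ is a power of two. Neighboring buses are joined by the lines $\mathcal E$, which have unit reactance and rating $u$. An *upgrade* is a set $\mathcal D\subset\mathcal E$ of lines that are converted to lossless DC lines of the same rating. A flow on $\mathcal E$ is *admissible* if
$$|f|\le u\ \text{ on }\mathcal E,\qquad f=\nabla\theta\ \text{ on }\mathcal E\setminus\mathcal D \tag{1}$$
for some voltage angles $\theta$.

The conventional grid has $\mathcal D=\emptyset$. In the hybrid architecture, $\mathcal E\setminus\mathcal D$ is a spanning tree. Then $|\mathcal D|\le|\mathcal E|/2$, and the second condition in (1) is void.

The net load at bus $n$ deviates from its forecast by $\xi(n)$. These deviations are independent standard Gaussian variables, drawn after $\mathcal D$ is chosen. For convenience, $\xi$ is defined on all of $\mathbb Z^2$. Every bus has a generator that is scheduled to cover the forecast and can change its output by any $p\in\mathbb R$ at the cost $\lambda_0p+p^2/2$.

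## III. Optimal Power Flow and Price Spread

Power balance requires the output changes $\xi+\operatorname{div}f$, whose sum does not depend on $f$. The OPF problem therefore reduces to
$$d(\xi)=\min_{f\text{ admissible}}\|\xi+\operatorname{div}f\|_{\mathcal V}. \tag{2}$$
For an optimizer $f$, let $\lambda=\xi+\operatorname{div}f$ on $\mathcal V$. The LMP at bus $n$ is the marginal cost $\lambda_0+\lambda(n)$.

**Definition 1.** For $0\le\varepsilon\le1/2$, the *price spread* and the *equalization exponent* are
$$S(u,\varepsilon)=\lim_{L\to\infty}\ \min_{|\mathcal D|\le\varepsilon|\mathcal E|}L^{-2}\,\mathbb E\|\lambda\|^2,\qquad \Phi(u,\varepsilon)=-\log S(u,\varepsilon).$$
All results hold for both the upper and the lower limit, so existence of the limit is not needed.

The exponent is nonnegative and nondecreasing in $\varepsilon$. The conventional grid corresponds to $\varepsilon=0$ and the hybrid architecture to $\varepsilon=1/2$. The expected congestion cost per bus is $S/2$.

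Upper bounds on $S$ require flows that respect the ratings for all loads, including exceptional ones. The following lemma takes care of the exceptions. A *test* is a condition on finitely many loads that defines a closed, convex set symmetric about the origin.

**Lemma 1.** *Consider finitely many tests with failure probabilities $p_j\le1/2$. If $d(\xi)\le\delta$ whenever $\xi$ passes all of them, then $\mathbb E\|\lambda\|^2\le2\delta^2+8\sum_jp_j$.*

*Proof.* Let $\gamma$ be the standard Gaussian measure on the loads involved and $\mathcal K$ the set that passes all tests. Royen's theorem [8] states that $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for symmetric convex sets. Hence $\gamma(\mathcal K)\ge\prod_j(1-p_j)\ge e^{-2\sum_jp_j}$. By Talagrand's inequality [9], the squared quadratic Wasserstein distance of a probability measure to $\gamma$ is at most twice its relative entropy. For $\gamma$ conditioned on $\mathcal K$, this gives $\mathbb E\operatorname{dist}(\xi,\mathcal K)^2\le-2\log\gamma(\mathcal K)\le4\sum_jp_j$. Finally, $d$ is 1-Lipschitz, so $d(\xi)\le\delta+\operatorname{dist}(\xi,\mathcal K)$. ∎

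A similar passage from correlation inequalities to distances is used in discrepancy theory [10].

## IV. Price Equalization in the Hybrid Architecture

Without the voltage law, only cuts restrict trade. Let $\mathcal G_N$ be the maximum of $\xi(A)/|\partial A|$ over the connected sets $A\subset[-N,N]^2\cap\mathbb Z^2$ that contain the origin. By [7, Th. 1.6],
$$c(\log N)^{3/4}\le\mathbb E\,\mathcal G_N\le C(\log N)^{3/4},\qquad N\ge3. \tag{3}$$
As $|\partial A|\ge4\sqrt{|A|}$, the maximum $\mathcal G_N$ is a $\frac14$-Lipschitz function of $\xi$.

A load $\zeta$ on a $b\times b$ block is called *$v$-balanceable* if some flow $F$ inside the block, with $|F|\le v$, makes $\zeta+\operatorname{div}F$ constant. This condition is a test.

**Lemma 2.** *There is $c_0>0$ such that, for large $v$ and $\log b\le c_0v^{4/3}$, a standard Gaussian load fails to be $v$-balanceable with probability at most $e^{-c_0v^2}$.*

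*Proof.* See Appendix A. ∎

**Theorem 1.** *The hybrid architecture satisfies $cu^{4/3}\le\Phi(u,1/2)\le Cu^{4/3}$.*

*Proof.* Let $b$ be the largest power of two with $\log b\le c_0u^{4/3}$, and tile $\mathcal V$ by $b\times b$ blocks. Test that every block is $u$-balanceable. Test also that the squared norm of the blockwise averaged load is at most twice its mean $L^2/b^2$. Lemmas 1 and 2 give $S\le4b^{-2}+8e^{-c_0u^2}$.

Conversely, (3) provides $N$ with $\log N\le Cu^{4/3}$ and $\mathbb E\,\mathcal G_N\ge u+2$. With probability at least $1/2$, a given square of side $2N+1$ then contains a nonempty set $A$ with $\xi(A)\ge(u+1)|\partial A|$. Its import is at most $u|\partial A|$, so $\lambda(A)\ge4\sqrt{|A|}$ and $\|\lambda\|_A^2\ge16$. Summing over disjoint squares yields $S\ge8(2N+1)^{-2}$. ∎

## V. Limits Imposed by the Voltage Law

### A. Local Balancing

The reference for all flows below is an AC flow that averages the load over a distance $R$. It is a compactly supported variant of the linear filter in [3].

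**Lemma 3.** *For large $R$, there are even functions $\Gamma$ and $\rho$, supported in $|n|\le R$, with $\Delta\Gamma=\delta_0-\rho$. Their translates $\Gamma_x=\Gamma(\cdot-x)$ and $\rho_x=\rho(\cdot-x)$ satisfy, for $x\ne y$,*
$$\|\rho\|_1\le C_0,\qquad\|\rho\|\le C/R,\qquad\|\rho_x-\rho_y\|_1\le C|x-y|/R, \tag{4}$$
$$\|\partial_i\Gamma\|^2=\frac{\log R}{4\pi}+O(1),\qquad\|\partial_i(\Gamma_x-\Gamma_y)\|^2=\frac{\log\min\{|x-y|,R\}}{2\pi}+O(1), \tag{5}$$
$$\|\nabla\partial_2^*\Gamma\|_1\le C\log R. \tag{6}$$

*Proof.* See Appendix B. ∎

The *balancing flow* $Y$ and its *residual* $r$ are
$$Y=-\nabla(\Gamma*\xi),\qquad r=\xi+\operatorname{div}Y=\rho*\xi. \tag{7}$$
Since $Y_i(x)=-\langle\partial_i\Gamma_x,\xi\rangle$, the quantities in (5) are the variances of $Y_i$ and of its increments.

### B. A Bound for Arbitrary Upgrades

Every flow satisfies $\Delta f_1=\partial_1^*\operatorname{div}f+\partial_2\operatorname{curl}f$. Pair this identity with $g=\Gamma_x-\Gamma_y$, for $x$ and $y$ far from the border, and insert $\operatorname{div}f=\lambda-\xi$. This gives
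$$Y_1(x)-Y_1(y)=f_1(x)-f_1(y)-\langle\rho_x-\rho_y,f_1\rangle-\langle\partial_2^*g,\operatorname{curl}f\rangle-\langle\partial_1g,\lambda\rangle. \tag{8}$$
The ratings limit $f_1(x)-f_1(y)$ to $2u$, and the next term is bounded if $|x-y|=O(R/u)$. Any larger difference in $Y_1$ must be absorbed by the DC lines, through the curl, or by the prices. The contribution of the DC lines is bounded as follows.

**Lemma 4.** *Let $f$ be admissible, and let the square $Q\subset\mathcal V$ contain $m$ DC lines. Let $\psi$ be a function on the meshes that vanishes outside $Q$, and let $[\psi]_k$ be its jump across line $k$. Then*
$$|\langle\psi,\operatorname{curl}f\rangle|\le4um\sum_{k\in\mathcal D}|[\psi]_k| .$$

*Proof.* Regard the exterior of $Q$ as one face, and merge faces into clusters across the DC lines of $Q$. Give every cluster a root face, which is the exterior for the cluster containing it. Every other cluster is bounded by AC lines, so $\operatorname{curl}f$ sums to zero over it. The inner product is thus unchanged if the root value is subtracted from $\psi$ on each cluster. At most $m$ faces are not roots. On each of them, $|\operatorname{curl}f|\le4u$, and $\psi$ differs from the root value by at most $\sum_{k\in\mathcal D}|[\psi]_k|$. ∎

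This bound is quadratic in the density of DC lines. It will show that they have little effect on distances well below $1/\varepsilon$, although a square of that size may contain many of them. It remains to estimate how often large differences occur on such distances.

**Lemma 5.** *Fix $C_1>0$. Let $\ell=e^\tau$ be a power of two with $\frac12u^{2/3}\le\tau\le\sqrt\pi u$, and let $R=u\ell$. Put $B=\{1,\dots,\ell\}^2$ and $B'=B+2\ell\mathbf e_1$. Then $\Omega=\max_{x\in B,\,y\in B'}(Y_1(x)-Y_1(y))$ satisfies*
$$\mathbb P(\Omega\ge2u+C_1)\ge\exp\big(4\tau-4\pi u^2/\tau-C(u/\tau)^2\log u\big).$$

*Proof.* See Appendix C. ∎

From here on, let
$$t=\min\{\log(1/\varepsilon),\sqrt\pi u\},\qquad J=4\pi u^2/t-2t . \tag{9}$$
Note that $2\pi u^2/t\le J\le4\pi u^2/t$.

**Theorem 2.** *If $t\ge u^{2/3}$, then $\Phi(u,\varepsilon)\le J+C(u/t)^2\log u$.*

*Proof.* See Appendix D. ∎

### C. The Conventional Grid

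**Theorem 3.** *For $0\le\varepsilon\le e^{-\sqrt\pi u}$,*
$$2\sqrt\pi u-C\le\Phi(u,\varepsilon)\le2\sqrt\pi u+C\log u .$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $\mathcal D=\emptyset$ and $\log R=\sqrt\pi u$. Test $|Y|\le u$ on every line that meets $\mathcal V$. By (5), each such test fails with probability at most $Ce^{-2\sqrt\pi u}$. Test also that $\|r\|_{\mathcal V}^2$ is at most twice its mean, which is at most $CL^2/R^2$ by (4).

If all tests are passed, the restriction of $Y$ to $\mathcal E$ is admissible. Omitting the $4L$ lines that leave $\mathcal V$ changes the norm in (2) by $O(u\sqrt L)$. Lemma 1 gives $S\le Ce^{-2\sqrt\pi u}$. ∎

The exponential length scale in this proof parallels that of a planar free field confined between two walls [11].

**Remark.** In [3], overloads are permitted. Without storage, the cost there is the expected backup generation $\lambda_+$ per bus plus the expected overload $(|f|-u)_+$ per line. For centered Gaussian loads on large square grids, Appendix D also bounds this cost from below by $u^{-C}e^{-2\sqrt\pi u}$, for every dispatch rule. Indeed, overloads add at most $C\sum_{Q_z}(|f_1|-u)_+$ to the right side of (12). Furthermore, $\|\lambda\|_{Q_z}\le\sum_{Q_z}|\lambda|$ and $\mathbb E\sum_{\mathcal V}|\lambda|=2\,\mathbb E\sum_{\mathcal V}\lambda_+$, so the summation over $z$ applies as before.

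## VI. Optimal Partial Upgrade

### A. Upgrade Strategy

Divide the grid into square *cells* of side about $1/\varepsilon$ and convert the lines between different cells. To keep the grid synchronous, a set of these lines that connects the cells as a tree may remain AC. This does not restrict the flows, as the angles in each cell can be shifted freely.

The DC lines serve two purposes. They turn the grid of cells into a hybrid architecture, which handles long-distance trade with a small part of the rating. They also drive circulations. If the balancing flow overloads a line, an opposing flow is sent through its entire strip of cells and returned through many neighboring strips. Essentially, this fails only if two lines of one strip require incompatible corrections, which is the obstruction found in (8). The strategy therefore attains the bound of Theorem 2.

**Theorem 4.** *Let $t$ and $J$ be given by (9), and let $\eta=(u^{2/3}/t)^{3/4}$. If $t\ge u^{2/3}$, then*
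$$\Phi(u,\varepsilon)=\Big(\frac{4\pi u^2}{t}-2t\Big)\big(1+O(\eta)\big). \tag{10}$$
*For all $0\le\varepsilon\le1/2$, it holds that $\Phi(u,\varepsilon)=\Theta(\min\{u^{4/3},u^2/t\})$.*

*Proof.* See Appendix E. ∎

### B. Equivalent Uprating

Theorems 3 and 4 express the value of an upgrade in terms of conventional capacity expansion.

**Corollary 1.** *Fix $0<s\le1$. As $u\to\infty$,*
$$\Phi\big(u,e^{-s\sqrt\pi u}\big)\sim\Phi\big((2/s-s)u,\,0\big).$$
*Moreover, $\Phi(u,\varepsilon)$ has the order of $\Phi(u,1/2)$ if and only if $\log(1/\varepsilon)=O(u^{2/3})$.*

Converting the share $e^{-s\sqrt\pi u}$ is thus worth an uprating of *all* lines by the factor $2/s-s$. For example, $s=\sqrt3-1$ corresponds to doubling every rating. The complete upgrade is worth a factor of order $u^{1/3}$, which no fixed percentage can match.

## VII. Conclusion

This paper quantified the price equalization observed in [1] for a large meshed grid. The hybrid architecture changes the decay of the price variance from exponential in $u$ to exponential in $u^{4/3}$. Up to the share $e^{-\sqrt\pi u}$, no placement of HVDC lines gains more than a power of $u$. Above it, the best exponent is given by (10) and is attained by converting the boundaries of square cells.

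The results are asymptotic in the rating and concern the lossless DC power flow on a homogeneous lattice. The leading constant for $t=O(u^{2/3})$ was not determined, and losses, reactive power, and non-Gaussian loads were not treated.

## Appendix A: Proof of Lemma 2

Let $B$ be the block, $\bar\xi$ its mean load, and $\partial_BA$ the part of $\partial A$ inside $B$. By the max-flow min-cut theorem, $\xi$ is $v$-balanceable if
$$\big|\xi(A)-|A|\bar\xi\big|\le v|\partial_BA| \tag{11}$$
for all $A\subset B$. By taking complements, it suffices to consider $|A|\le b^2/2$.

Such sets satisfy $|\partial A|\le9|\partial_BA|$. Indeed, suppose first that $A$ contains no full row or column. Then every row or column that meets $A$ contributes at least one line to $\partial_BA$ and at most two further lines to $\partial A$. If $A$ contains a full row, at least $b/2$ columns meet $A$ without being full. Then $|\partial_BA|\ge b/2$, while there are at most $4b$ further lines. Full columns are treated alike.

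Let $\mu$ be the maximum of $|\xi(A)|/|\partial A|$ over the nonempty $A\subset B$. Then $|A||\bar\xi|\le4\mu|A|/b\le\mu|\partial A|$, so (11) holds if $\mu\le v/18$.

The maximum $\mu$ is attained by a connected set, because $\xi(A)$ and $|\partial A|$ add over components. For small $c_0$, (3) gives $\mathbb E\,\mathcal G_{3b}\le v/36$. A union bound over the sign and over one bus of the set yields
$$\mathbb P(\mu>v/18)\le2b^2e^{-8(v/36)^2}\le e^{-c_0v^2}.$$

## Appendix B: Proof of Lemma 3

The potential kernel $a$, normalized by $\Delta a=-\delta_0$ and $a(0)=0$, satisfies $a(n)=\frac1{2\pi}\log|n|+\kappa+O(|n|^{-2})$ for a constant $\kappa$ [12, Sec. 4.4]. Let $\chi$ be a smooth radial function that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge3/4$. Define
$$\tilde a=\tfrac1{2\pi}\log R+\kappa-a,\qquad\Gamma(n)=\chi(n/R)\,\tilde a(n).$$
Then $\rho(n)=\sum_{n'}\big(\chi(n'/R)-\chi(n/R)\big)\tilde a(n')$, where $n'$ runs over the neighbors of $n$. This vanishes unless $R/3\le|n|\le R$. There, $\tilde a(n)=\frac1{2\pi}\log(R/|n|)+O(R^{-2})$. Taylor expansion gives $\rho(n)=R^{-2}\rho^0(n/R)+O(R^{-3})$ for a fixed smooth function $\rho^0$ of compact support, which implies (4).

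The expansion of $a$ also bounds the first and second differences of $\Gamma$ by $C/(1+|n|)$ and $C/(1+|n|)^2$, respectively. This proves (6). For $0<|n|\le R/3$, it gives
$$\partial_i\Gamma(n)=-\frac{n_i}{2\pi|n|^2}+O(|n|^{-2}).$$
The squares sum to $\frac1{4\pi}\log s+O(1)$ over a disk of radius $s\in[1/3,R/3]$. This proves the first part of (5).

For the second part, let $s=\min\{|x-y|,R\}/3$. On the disk of radius $s$ around $x$, the term $\partial_i\Gamma_y$ is $O(1/s)$, and vice versa. Each of the two disks therefore contributes $\frac1{4\pi}\log s+O(1)$. The other points within distance $6s$ of $x$ or $y$ contribute $O(s^2)\cdot O(s^{-2})$. At all remaining points, $\partial_i(\Gamma_x-\Gamma_y)$ vanishes if $|x-y|\ge R$ and is $O(s/|n-x|^2)$ otherwise. Their contribution is also $O(1)$.

## Appendix C: Proof of Lemma 5

*1) Typical size of $\Omega$.* Let $q$ be a large constant power of two. Let $\varphi$ be the Gaussian free field with covariance $\Delta^{-1}$ and zero boundary values on a square of side $\ell/q$. In this normalization, the theorem of Bramson and Zeitouni [13, Th. 1.2] gives $\mathbb E\max\varphi=\sqrt{2/\pi}\,\tau-O(\log\tau)$.

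The variance of $\varphi(x)-\varphi(y)$ is an effective resistance with shorted boundary. It is thus at most the resistance $2a(x-y)$ in $\mathbb Z^2$. For large $q$, (5) shows that $Y_1(qx)-Y_1(qy)$ has variance at least $a(x-y)$. By the Sudakov–Fernique inequality [13, Lemma 2.1], larger increment variances imply a larger expected maximum. Hence $\mathbb E\max_BY_1\ge\mathbb E\max\varphi/\sqrt2$, and symmetry and stationarity give
$$\mathbb E\,\Omega\ge m_0+1,\qquad m_0=2\tau/\sqrt\pi-C\log\tau .$$

By (5), the differences that define $\Omega$ have variances between $\sigma_-^2$ and $\sigma_+^2$, where $\sigma_\pm^2=\tau/(2\pi)\pm C$. Thus $\operatorname{Var}\Omega\le\sigma_+^2$, and Cantelli's inequality yields $\mathbb P(\Omega\ge m_0)\ge c/\tau$.

*2) Upper tail.* We use a known monotonicity property of Gaussian maxima, cf. [14]. Scale the differences to unit variance, discard duplicates, and call them $W_i$. Let $\varrho_{ij}$ be their correlations. Conditioning on each $W_i$ in turn shows that $W=\max_iW_i$ has the density
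$$\frac{e^{-s^2/2}}{\sqrt{2\pi}}\sum_i\mathbb P\big(W_j-\varrho_{ij}W_i\le(1-\varrho_{ij})s\ \text{ for all }j\big).$$
The sum is nondecreasing in $s$. Consequently, so is $\mathbb P(W\ge s)/\mathbb P(W_1\ge s)$.

Let $s_0=m_0/\sigma_+$ and $s_1=(2u+C_1)/\sigma_-$. Since $\tau\le\sqrt\pi u$, it holds that $1\le s_0\le s_1$. Therefore,
$$\mathbb P(\Omega\ge2u+C_1)\ge\mathbb P(W\ge s_1)\ge\mathbb P(W\ge s_0)\frac{\mathbb P(W_1\ge s_1)}{\mathbb P(W_1\ge s_0)}\ge\frac{c}{\tau s_1}e^{(s_0^2-s_1^2)/2}.$$
The claim follows from $s_0^2/2\ge4\tau-C\log\tau$ and $s_1^2/2\le4\pi u^2/\tau+C(u/\tau)^2$.

## Appendix D: Proof of Theorem 2

Fix any upgrade with $|\mathcal D|\le\varepsilon|\mathcal E|$. Let $\ell=e^\tau$ be the largest power of two not exceeding $e^t/u^3$, and take $R$, $B$, and $B'$ from Lemma 5. Then $\tau=t-O(\log u)$ and $\varepsilon R\le u^{-2}$. Let $Q_z$ be the square of buses $n$ with $|n-z|_\infty\le2R$.

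For $x\in B$ and $y\in B'$, call $z\in\mathcal V$ *good for $(x,y)$* if

- $Q_z\subset\mathcal V$,
- $Q_z$ contains at most $C_2\varepsilon R^2$ DC lines, and
- $\psi=\partial_2^*(\Gamma_{z+x}-\Gamma_{z+y})$ satisfies $\sum_{k\in\mathcal D}|[\psi]_k|\le C_2\varepsilon\log R$.

Summed over all $z$, the last two quantities are at most $C|\mathcal D|R^2$ and, by (6), $C|\mathcal D|\log R$. For large $C_2$ and $L$, Markov's inequality thus shows that every pair $(x,y)$ has at least $L^2/2$ good buses.

For a good $z$, apply (8) to the optimal flow at the points $z+x$ and $z+y$. By Lemma 4, the curl term is at most $Cu\varepsilon^2R^2\log R\le1$. By (4), the term with $\rho$ is at most $Cu\ell/R\le C$. By (5), $\|\partial_1g\|\le C\sqrt u$. Hence, for an absolute constant $C_1$,
$$Y_1(z+x)-Y_1(z+y)\le2u+C_1-1+C\sqrt u\,\|\lambda\|_{Q_z}. \tag{12}$$

Fix an order on $B\times B'$. Let $\mathcal A_z(x,y)$ be the event that $(x,y)$ is the first maximizer of the left side of (12) and that the maximum is at least $2u+C_1$. For fixed $z$, these events are disjoint. Their probabilities do not depend on $z$ and sum to $P=\mathbb P(\Omega\ge2u+C_1)$. If $z$ is good for $(x,y)$, then (12) gives $\|\lambda\|_{Q_z}^2\ge c/u$ on $\mathcal A_z(x,y)$. Therefore,
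$$CR^2\,\mathbb E\|\lambda\|^2\ge\sum_{z:\,Q_z\subset\mathcal V}\mathbb E\|\lambda\|_{Q_z}^2\ge\frac cu\sum_{x,y}\ \sum_{z\text{ good}}\mathbb P(\mathcal A_z(x,y))\ge\frac{cL^2P}{2u}.$$
Thus $S\ge cu^{-3}e^{-2\tau}P$. Lemma 5 and $\tau=t-O(\log u)$ complete the proof.

## Appendix E: Proof of Theorem 4

Let $t\ge u^{2/3}$. The upper bound in (10) follows from Theorem 2, because $(\log u)/t\le\eta$. We show that $\Phi\ge J(1-C\eta)$.

*1) Parameters.* With $c_0$ from Lemma 2 and $C_0$ from (4), define $v$ by
$$c_0(v/C_0)^{4/3}=4\pi u^2/t. \tag{13}$$
Then $v$ is a constant multiple of $u\eta$, and $v\ge cu^{3/4}$. If $v>u/4$, the claim follows from $\Phi\ge0$. Otherwise, if $t>\sqrt\pi(u-2v)$, then $J\le2\sqrt\pi u(1+C\eta)$, and the claim follows from Theorem 3 and monotonicity. We may therefore assume that $v\le u/4$ and $t=\log(1/\varepsilon)\le\sqrt\pi(u-2v)$.

Choose powers of two $\ell\in[e^t,2e^t)$ and $M\in[u^6,2u^6)$, and put $R=u^2\ell$ and $w=u-v-3$. By (5), $Y_i(x)$ and $Y_i(x)-Y_i(y)$ have variances at most $\sigma^2$ and $2\sigma^2$, where $\sigma^2=(t+C\log u)/(4\pi)$. From $w\ge u(1-C\eta)$ and $\sqrt\pi w\ge t+v$, it follows that
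$$\frac{w^2}{\sigma^2}\ge\frac{4\pi u^2}{t}(1-C\eta),\qquad\frac{w^2}{2\sigma^2}\ge2t+2v. \tag{14}$$

Tile $\mathcal V$ by $\ell\times\ell$ cells and convert all lines between different cells. Their share is at most $1/\ell\le\varepsilon$. A flow within the ratings is admissible if its curl vanishes on all meshes inside the cells. We construct such a flow, at first also on the lines that leave $\mathcal V$. The tests below are imposed wherever they are needed for these lines.

*2) Relief of overloads.* Let $\Lambda=4M\ell$. For integers $\alpha$ and $j$, define the *strip*
$$T_{\alpha j}=\{n:\ |n_1-\alpha\Lambda|\le\Lambda,\ \ j\ell<n_2\le(j+1)\ell\}.$$
The $M$ strips with common $\alpha$ and $\lfloor j/M\rfloor$ form a *stack*. Impose the tests
$$|Y_1(x)-Y_1(y)|\le2w\quad\text{for all }x,y\text{ in a common strip}, \tag{15}$$
$$U=\sum_{j}\Big(\max_{T_{\alpha j}}|Y_1|-w\Big)_+\le M\quad\text{for every stack}, \tag{16}$$
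where the sum runs over the strips of the stack.

There are at most $CM\ell^2$ tests (15) per bus, and each fails with probability at most $e^{-w^2/\sigma^2}$. By (14), these probabilities sum to at most $e^{-J(1-C\eta)}$ per bus.

The function $U$ is convex and even in $\xi$. By the second part of (14),
$$\mathbb E\,U\le M\cdot CM\ell^2\cdot\sigma e^{-w^2/(2\sigma^2)}\le M/2.$$
Moreover, $U$ is a maximum of affine functions with gradients $\sum_j\beta_j\partial_1\Gamma_{x_j}$, where $\beta_j\in\{0,\pm1\}$ and $x_j\in T_{\alpha j}$. The support of each summand meets $O(R/\ell)=O(u^2)$ others. The squared Lipschitz constant is thus at most $CMu^2\sigma^2\le CMu^3$, and (16) fails with probability at most $e^{-cu^3}$.

Suppose that (15) and (16) hold. By (15), some constant $h$ satisfies $|Y_1+h|\le w$ on $T_{\alpha j}$. Let $h_{\alpha j}$ be the one of least modulus. This modulus is the $j$th summand in (16). Hence the mean $\bar h_{\alpha j}$ of these constants over the stack satisfies $|\bar h_{\alpha j}|\le1$.

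Let $\psi_\alpha$ be the continuous function that vanishes at the multiples of $M\ell$ and has slope $h_{\alpha j}-\bar h_{\alpha j}$ on $[j\ell,(j+1)\ell]$. Then $|\psi_\alpha|\le2M\ell$. With the partition of unity $\omega_\alpha(s)=(1-|s-\alpha\Lambda|/\Lambda)_+$, define
$$\psi(n)=\sum_\alpha\omega_\alpha(n_1)\psi_\alpha(n_2),\qquad H=(\partial_2\psi,-\partial_1\psi).$$
Then $\operatorname{div}H=0$ and $\operatorname{curl}H=\Delta\psi$. The mesh at $n$ lies inside a cell if and only if neither coordinate of $n$ is a multiple of $\ell$. At such points, $\psi$ is locally affine in each coordinate, so the curl vanishes.

The value $H_1(n)$ is a convex combination of the numbers $h_{\alpha j}-\bar h_{\alpha j}$ over strips that contain $n$. Consequently,
$$|Y_1+H_1|\le w+1,\qquad|H_2|\le4M\ell/\Lambda=1 .$$
Exchanging the coordinates, with the corresponding tests, gives a second such flow $H'$ with $|Y_2+H_2'|\le w+1$ and $|H_1'|\le1$.

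*3) Balancing within the cells.* Let $\bar r$ be the cellwise mean of $r$. Let $Z$ be the flow that vanishes between cells, is a gradient in each cell, and satisfies $\operatorname{div}Z=\bar r-r$. On a line $k$ of a cell, it equals $-\langle\phi_k,r\rangle$. Here, $\phi_k$ is the mean-zero potential of a unit transfer between the ends of $k$ within the cell.

The Laplacian of the cell has an orthonormal basis of cosine products indexed by $\nu\in\{0,\dots,\ell-1\}^2$. The eigenvalues are at least $c|\nu|^2/\ell^2$, and the basis functions differ by at most $C|\nu|/\ell^2$ across a line. Thus $\|\phi_k\|^2\le C\sum_{\nu\ne0}|\nu|^{-2}\le Cu$. The standard deviation of $Z$ on line $k$ is therefore at most
$$\|\phi_k\|_1\|\rho\|\le C\ell\sqrt u/R=Cu^{-3/2}.$$
Test $|Z|\le1$ on every line. Each of these tests fails with probability at most $e^{-cu^3}$.

*4) Trade between the cells.* Regard the cells as the buses of a lattice with loads $\zeta=\ell\bar r$. By (4), the covariance matrix of $\zeta$ is at most $C_0^2$ times the identity. Let $b$ be the largest power of two with $\log b\le4\pi u^2/t$. Group the cells into $b\times b$ blocks and test that $\zeta$ is $v$-balanceable on each block.

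By Anderson's inequality, reducing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set. Lemma 2 at rating $v/C_0$, together with (13), thus bounds each failure probability by $e^{-J}$.

Let $F$ be a flow that balances all blocks. Place its value between two adjacent cells on each of the $\ell$ lines that join them. Inside each cell, interpolate linearly along the rows and columns, as for Raviart–Thomas elements. The resulting flow $X$ satisfies $|X|\le v$ and $\operatorname{div}X=\ell^{-1}\operatorname{div}F$. Its curl vanishes inside the cells, because $X_i$ depends only on $n_i$ there.

*5) Superposition.* The flow $f=Y+H+H'+Z+X$ is curl-free inside the cells and satisfies
$$|f|\le(w+1)+1+1+v=u.$$
Furthermore, $\xi+\operatorname{div}f$ is the blockwise mean of $r$, whose variance is at most $C_0^2/(b\ell)^2\le Ce^{-J}$. As a last test, require its squared norm to be at most twice the expectation.

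Omitting the lines that leave $\mathcal V$ changes the norm by $O(u\sqrt L)$ and yields an admissible flow. Apart from (15) and its vertical counterpart, there are $O(1)$ tests per bus. Lemma 1 gives
$$S\le Ce^{-J(1-C\eta)}+Ce^{-J}+Ce^{-cu^3}.$$
Since $J\le4\pi u^{4/3}$, this proves (10).

*6) Order of the exponent.* For a large constant $C_3$ and $t\ge C_3u^{2/3}$, (10) gives $J/2\le\Phi\le2J$, so $\Phi=\Theta(u^2/t)$. For smaller $t$, monotonicity places $\Phi$ between its value at $t=C_3u^{2/3}$ and $\Phi(u,1/2)$. Both are of order $u^{4/3}$, the latter by Theorem 1.
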